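# From the Worst Permutation to a Random One: Optimal Online-to-Batch Conversion for Conservative Learners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tao and Lu (KDD 2020) showed that if an online learner makes at most $M$ mistakes on *every* permutation of a sample set, one can extract from it a hypothesis that misclassifies at most $M$ samples. This paper determines how far that premise can be weakened for conservative learners, whose state changes only on mistakes. Let $\bar M$ be the expected number of mistakes on a *random* permutation. One randomized pass finds a hypothesis with at most $\frac{e}{e-1}\bar M$ errors in expectation. No algorithm that outputs a hypothesis from the learner's class can improve this constant, even when the learner is Perceptron: we construct high-dimensional sample sets on which every homogeneous linear classifier has at least $c$ errors, while a shuffled pass of Perceptron makes at most $(1-1/e)c+4$ mistakes in expectation. For general conservative learners, we also identify the extremal distribution of the number of mistakes, and show that shuffling $\phi$ copies of the data makes the optimal constant $1+\Theta(1/\sqrt\phi)$.

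## KEYWORDS

Online-to-Batch Conversion; Lower Bounds; Random Order; Perceptron

## 1 INTRODUCTION

An online learner sees samples one by one and is judged by its mistakes. A batch learner sees a sample set $S$ all at once and is judged by the single hypothesis it returns. Classical conversions from the former to the latter need $S$ to be i.i.d. Tao and Lu [13] gave conversions that control the empirical error on an arbitrary $S$. Their guarantees are expressed through the *worst-permutation mistake bound* $M$, the largest number of mistakes the learner can make on an ordering of $S$.

This is a demanding measure. One bad ordering makes $M$ large, and running the learner on a few orderings cannot certify that $M$ is small. The conversion itself can also suffer. Section 6 gives $n$ linearly separable samples on which a shuffled pass of Perceptron makes fewer than two mistakes on average, yet Algorithm I of [13] returns a classifier that is wrong on $n-1$ samples.

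We therefore ask what can be guaranteed in terms of $\bar M$, the *average* number of mistakes over all orderings. This quantity never exceeds $M$, and can be estimated by running the learner. We answer the question for conservative learners, and for conversions that return a hypothesis from the learner's class, as in [13].

- **The optimal constant is $e/(e-1)\approx1.582$.** One randomized pass yields at most $\frac e{e-1}\bar M$ errors in expectation (Theorem 1). No smaller constant is possible, whatever the running time (Theorem 2).
- **One example is extremal for the entire distribution.** Among conservative learners whose hypotheses all have at least $c$ errors, it makes the stochastically fewest mistakes (Theorem 3). Consequently, the constant remains $e/(e-1)$ asymptotically if the average is replaced by any fixed quantile.
- **Perceptron attains the lower bound** on suitable high-dimensional data (Theorem 4). In expectation, a shuffled pass of Perceptron can thus beat the best linear classifier in hindsight by a fraction arbitrarily close to $1/e$, and never by more.
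- **Duplication closes the gap at a square-root rate.** If $\phi$ copies of $S$ are shuffled together, the optimal ratio of errors to mistakes per copy is $1+\Theta(1/\sqrt\phi)$ (Theorems 5 and 6).

Section 2 defines the problem, and Section 3 discusses earlier work. Section 4 presents the conversion, Sections 5 and 6 the lower bounds, and Section 7 the analysis of duplication. Section 8 shows why the learner must be conservative and an efficient black-box conversion must be randomized. Section 9 concludes.

## 2 PROBLEM FORMALIZATION

### 2.1 Learners and mistake bounds

Let $\mathbb H$ be a class of hypotheses, and $S$ a collection of $n$ *samples*, i.e., instance-label pairs. Copies of a pair count as different samples. Denote by $m(h)$ the number of samples that $h$ misclassifies, which we call its *errors*. The empirical error of $h$ is $m(h)/n$. Throughout, $\rho=1-1/e$.

An online learner $\mathscr A$ always holds a hypothesis from $\mathbb H$. It makes a *mistake* when it is fed a sample that this hypothesis misclassifies. It is *conservative* if its hypothesis is a function of the sequence of samples on which it has made mistakes, and possibly of an independent random seed. The analysis of Algorithm I in [13] relies on this property, without the seed. All learners are conservative until Section 8.

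**Definition 1.** *Let $K$ be the number of mistakes $\mathscr A$ makes in one pass over a uniformly random permutation of $S$. The **average-permutation (AP) mistake bound** of $\mathscr A$ on $S$ is $\bar M=\mathbf E[K]$.*

**Problem 1.** *Find the smallest $\kappa$ such that, given any conservative $\mathscr A$ and any $S$, one can output an $h\in\mathbb H$ with $\mathbf E[m(h)]\le\kappa\bar M$.*

**Remark (no assumption on $S$).** All randomness comes from the conversion and the seed. As in [13], a bound on $m(h)$ can be combined with any uniform generalization theorem valid for the process that produced $S$.

### 2.2 Arrival times

We generate the permutation by giving each sample $z$ an independent *arrival time* $T_z$, uniform on $[0,1]$. Let $h_t$ be the hypothesis held after all samples with $T_z<t$ have been fed. Let $t_j$ be the time of the $j$-th mistake, with $t_0=0$, and with $t_j=1$ for $j>K$. We ignore events of probability zero.

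When $K\ge j$, the *$j$-trace* lists the first $j$ mistakes with their times, and *covers* $[0,t_j]$. The *full trace* lists all mistakes with their times, and covers $[0,1]$. Given the seed, a trace determines $h_t$ throughout the covered interval. The *exposure set* $J_z$ consists of the covered times $t$ at which $h_t$ misclassifies $z$.

For use in Section 7, the next lemma allows samples to arrive after time 1, in which case they are never fed.

**Lemma 1.** *Suppose the $T_z$ are independent and uniform on $[0,\lambda_z]$, where $\lambda_z\ge1$. Conditioned on the seed and on a trace of either kind, the times of the unlisted samples are independent, and $T_z$ is uniform on $[0,\lambda_z]\setminus J_z$.*

*Proof.* A feasible trace occurs if and only if the listed samples arrive at the listed times and $T_z\notin J_z$ for every unlisted $z$. This is necessary because a sample arriving in its exposure set is a mistake. It is sufficient because, by induction over the arrivals in the covered interval, the unlisted samples are predicted correctly and leave the learner unchanged. The condition constrains each unlisted time separately, which proves the lemma. □

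## 3 RELATED WORK

**Online-to-batch conversion.** Conversions for i.i.d. samples include those of [3, 7, 8]. Our Algorithm A is a variant of the random stopping of Helmbold and Warmuth [7]. One can also apply these conversions to samples drawn from $S$ with replacement. The guarantee then refers to mistakes on streams with repetitions, which $\bar M$ does not control.

The closest work is [13]. Its Algorithm I makes up to $M+1$ passes, deleting each sample on which a mistake occurs, and ends with at most $M$ errors. Algorithm II does the same on $\phi$ copies of $S$. Algorithm III ensures at most $(m(h)+1)(2M_h+1)$ errors for every $h\in\mathbb H$, where $M_h$ is the worst-permutation bound on the samples that $h$ classifies correctly. We obtain a randomized, average-permutation counterpart of each.

**Stability.** Deleting a correctly predicted sample does not affect a conservative learner. Properties of this kind underlie the sampling lemma of Gärtner and Welzl [5] and the theory of stable compression [2, 6], which gives conversions for conservative learners on i.i.d. data. The deletion argument in Section 4 is borrowed from that tradition. Combining uniform random times with the weight $e^t$ is likewise familiar from online matching [4]. To our knowledge, the optimal constant for Problem 1, the extremal distribution, and the Perceptron example are new.

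**Random order.** Shamir [11] converts adversarial regret bounds into empirical-risk bounds under sampling without replacement. His bound adds a Rademacher term and a term of order $1/\sqrt n$, whereas ours is purely multiplicative and does not depend on the capacity of $\mathbb H$. The papers [1, 10, 12] design online algorithms for randomly ordered input, often starting from a batch or i.i.d. algorithm. We go in the opposite direction.

## 4 A ONE-PASS SOLUTION

The following conversion feeds the learner at most $n$ samples and does not need to know $\bar M$.

```
Algorithm A
1. draw τ from [0,1] with density e^t/(e−1)
2. give each sample an independent uniform arrival time in [0,1]
3. feed the learner, in order, the samples that arrive before τ
4. return its current hypothesis
```

Its guarantee holds for each sample separately.

**Theorem 1.** *For every conservative learner and every $z\in S$, the output $h$ of Algorithm A satisfies*
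$$\Pr[h\text{ misclassifies }z]\le\frac e{e-1}\Pr[z\text{ is a mistake in a full random pass}].$$
*Consequently, $\mathbf E[m(h)]\le\frac e{e-1}\bar M$.*

*Proof.* Fix the seed and all arrival times except $T_z$. Let $g_t$ be the hypothesis at time $t$ in the run with $z$ deleted. Put $b(t)=1$ if $g_t$ misclassifies $z$, and $b(t)=0$ otherwise. Let $a(t)=\int_0^tb(u)\,du$.

The two runs agree until $z$ arrives, so $z$ is a mistake exactly when $b(T_z)=1$. Hence $z$ is a mistake before time $t$ with probability $a(t)$. If it is not, then $h_t=g_t$. It follows that $h_t$ misclassifies $z$ with probability at most $a(t)+b(t)$. Since $e^t(a(t)+b(t))$ is the derivative of $e^ta(t)$, every $s\in(0,1]$ satisfies
$$\int_0^s\frac{e^t}{e^s-1}\Pr[h_t\text{ misclassifies }z]\,dt\le\frac{a(s)}{1-e^{-s}}.\tag{1}$$
Take $s=1$ and average over the quantities that were fixed. Summing over $z$ gives the second claim. □

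Let **Algorithm B** make a full random pass and return, among the $K+1$ hypotheses held, one with the fewest errors. For $h\in\mathbb H$, let $S(h)$ consist of the samples that $h$ classifies correctly, and let $\bar M_h$ be the AP mistake bound on $S(h)$.

**Corollary 1.** *For each $h\in\mathbb H$, with probability at least $1/(2e)$, the output of Algorithm B has at most $m(h)+2(m(h)+2)\bar M_h$ errors.*

*Proof.* Put $s=1/(m(h)+1)$, so that $1/(1-e^{-s})\le1+1/s=m(h)+2$. Consider the run on $S(h)$ alone. By (1) and Markov's inequality, with probability at least $1/2$ some hypothesis held by time $s$ has at most $2(m(h)+2)\bar M_h$ errors in $S(h)$. Independently, with probability $(1-s)^{m(h)}\ge1/e$, no sample outside $S(h)$ arrives by time $s$. When both events occur, the run on $S$ holds that hypothesis too. □

The success probability can be raised by repetition.

## 5 A MATCHING LOWER BOUND

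Within a pass, a sample on which the learner has made a mistake never returns. The learner can therefore keep misclassifying it at no cost. Our examples do this, and place their remaining errors on samples that have not yet been exposed.

### 5.1 The staircase learner

Let $B_1,B_2,\dots$ be independent, with $B_r$ distributed as the minimum of $r$ independent uniform variables on $[0,1]$.

**Lemma 2.** *Condition on the seed and on a $j$-trace. Suppose that the current hypothesis misclassifies exactly $r\ge1$ unlisted samples, all with empty exposure sets. Then $t_{j+1}$ is distributed as $\min\{1,t_j+B_r\}$, the $r$ samples are equally likely to be the next mistake, and*
$$\mathbf E[t_{j+1}-t_j]\ge\frac{\Pr[K>j]}{r+1}.$$

*Proof.* By Lemma 1, the $r$ arrival times are independent and uniform on $[0,1]$, which gives the symmetry. For $u\le1-t_j$, none of them lies in $(t_j,t_j+u]$ with probability $(1-u)^r$. Thus $\Pr[K>j]=1-t_j^r$, while $\mathbf E[t_{j+1}-t_j]=(1-t_j^{r+1})/(r+1)$. □

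**Lemma 3.** *If a random variable $X\in\{0,\dots,C\}$ satisfies $\mathbf E\big[\sum_{d=0}^{X-1}\frac1{C-d}\big]\le1$, then $\mathbf E[X]\le\rho(C+1)$.*

*Proof.* The sum is at least $\ln\frac{C+1}{C+1-X}$, which is convex in $X$. Apply Jensen's inequality. □

Fix an integer $c\ge1$. Take $n=c(c+1)/2$ distinct instances with binary labels, and let $\mathbb H$ consist of the hypotheses with exactly $c$ errors. Partition $S$ into $S_0,\dots,S_c$ with $|S_j|=c-j$. After mistakes on $j$ distinct samples, the *staircase learner* misclassifies precisely those $j$ samples and the samples in $S_j$. Define
$$N_c=\max\{j\in\{0,\dots,c\}: B_c+B_{c-1}+\dots+B_{c-j+1}<1\}.$$

**Theorem 2.** *For the staircase learner, every hypothesis in $\mathbb H$ has $c$ errors, $K$ is distributed as $N_c$, and $\bar M\le\rho(c+2)$. Hence the answer to Problem 1 is $\kappa=e/(e-1)$.*

*Proof.* By induction, the first $j$ mistakes come from $S_0,\dots,S_{j-1}$, one from each. The unlisted samples misclassified next are those of $S_j$, and none of them has been exposed. So Lemma 2 applies with $r=c-j$ for each $j<c$, and gives the distribution of $K$. Since the gaps $t_{j+1}-t_j$ sum to at most 1, it also gives
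$$\mathbf E\Big[\sum_{j=0}^{K-1}\frac1{c-j+1}\Big]\le1.$$
Lemma 3 with $C=c+1$ bounds $\bar M$. Letting $c\to\infty$ shows $\kappa\ge1/\rho$, which matches Theorem 1. □

**Remark (randomized learners).** Let the staircase learner choose its partition uniformly at random. It then makes at most $\rho(c+2)$ expected mistakes on *every* fixed permutation. For randomized learners, therefore, $e/(e-1)$ is optimal even relative to the worst permutation.

### 5.2 The staircase is extremal

The next theorem shows that no learner does better than the staircase at any quantile.

**Theorem 3.** *For every conservative learner, every $S$, and all integers $c\ge1$ and $k\ge0$, the output $h$ of Algorithm B satisfies*
$$\Pr[K\le k\text{ and }m(h)\ge c]\le\Pr[N_c\le k]\le\Pr[\mathrm{Bin}(c,\rho)\le k].$$
*The staircase learner attains equality in the first inequality for all $k$.*

*Proof.* Assume $k<c$, as otherwise both bounds equal 1. Fix the seed, and call the event on the left $\mathcal E$. Define the nondecreasing functions
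$$f_j(t)=\Pr[t+B_{c-j}+\dots+B_{c-k}\ge1]\quad(0\le j\le k),\qquad f_{k+1}(t)=\mathbb 1_{t\ge1}.$$
We show by downward induction that, given any $j$-trace, $\mathcal E$ has probability at most $f_j(t_j)$. For $j=k+1$, the event is impossible.

Let $j\le k$. If the current hypothesis has fewer than $c$ errors, $\mathcal E$ is again impossible. Otherwise it misclassifies at least $c-j$ unlisted samples. By Lemma 1, their times are independent, each uniform on a subset of $[0,1]$ that contains $(t_j,1]$. For $u\le1-t_j$, each thus falls in $(t_j,t_j+u]$ with probability at least $u$. Hence $t_{j+1}$ is stochastically at most $\min\{1,t_j+B_{c-j}\}$. By induction, and because $f_{j+1}(t)=1$ for $t\ge1$, the conditional probability of $\mathcal E$ is at most
$$\mathbf E[f_{j+1}(t_{j+1})]\le\mathbf E[f_{j+1}(t_j+B_{c-j})]=f_j(t_j).$$
The case $j=0$ is the first inequality. Theorem 2 gives the case of equality.

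For the second inequality, $(1-u)^r\le e^{-ru}$ lets us couple $B_r\le E_r$, where the $E_r$ are independent exponentials of rate $r$. The partial sums of $E_c,E_{c-1},\dots,E_1$ are distributed as the order statistics of $c$ independent exponentials of rate 1. The number of them below 1 is $\mathrm{Bin}(c,\rho)$, and is at most $N_c$. □

**Corollary 2.** *Suppose we know only that the learner is conservative and $\Pr[K\le k]\ge\delta>0$. If $\Pr[N_c\le k]\le\delta/2$, then $\lceil4/\delta\rceil$ runs of Algorithm B find a hypothesis with fewer than $c$ errors with probability at least $1-e^{-2}$. If $\Pr[N_c\le k]\ge\delta$, then $\mathbb H$ need not contain such a hypothesis.*

*Proof.* In the first case, each run succeeds with probability at least $\delta/2$ by Theorem 3. In the second, take the staircase learner. □

**Remark (quantiles).** In the coupling above, $N_c-\mathrm{Bin}(c,\rho)$ is nonnegative and has mean at most $2\rho$. So $N_c/c\to\rho$ in probability. For each fixed $\delta\in(0,1)$, the best guarantee in Corollary 2 is therefore $(\frac e{e-1}+o(1))k$ errors as $k\to\infty$. A mistake bound for 1% of the permutations yields the same constant as one for 99%.

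## 6 PERCEPTRON ATTAINS THE LOWER BOUND

The staircase learner was designed for the purpose. This section obtains the same lower bound for the principal learner of [13], using that paper's conventions. A linear classifier $\boldsymbol w$ predicts $1$ on $\boldsymbol x$ if $\boldsymbol w\cdot\boldsymbol x\ge0$, and $-1$ otherwise. Perceptron [9] starts from $\boldsymbol w=\boldsymbol0$ and adds $y\boldsymbol x$ upon a mistake on $(\boldsymbol x,y)$.

### 6.1 The sample set

Fix $c\ge1$ and a depth $L\ge2$. Call $1,\dots,c$ *colors*. A *node* is a sequence of between 1 and $L$ colors in which the occurrences of each color are consecutive. Its *depth* is its length, and its *color* is its last entry.

The nodes form a tree under extension. The root is the empty sequence, which does not count as a node. A child of a node $v$ either *repeats* the color of $v$ or appends a *new* color, absent from $v$. Siblings have different colors, and no node has more than $c$ children.

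Let $D_j=(25c^2)^j$. Define a symmetric matrix $G$ on the nodes by setting, for $v$ of depth $j$,
$$G(v,u)=\begin{cases}D_j&\text{if }u=v,\\ 2D_{j-1}&\text{if }u\text{ is a sibling of }v,\\ -2D_{j-1}&\text{if }u\text{ is the parent of }v,\\ -2D_j&\text{if }u\text{ is a child of }v,\\ 0&\text{otherwise.}\end{cases}$$
Divide each $G(v,u)$ by $\sqrt{G(v,v)G(u,u)}$. The diagonal becomes 1, and each row has at most $2c$ other nonzero entries, of absolute value at most $2/(5c)$. By diagonal dominance, $G$ is positive definite. Hence there are linearly independent vectors $\boldsymbol p_v$ with $\boldsymbol p_v\cdot\boldsymbol p_u=G(v,u)$. For each color $i$, define the *anchor*
$$\boldsymbol p_i^*=-\sum_{v\text{ of color }i}\boldsymbol p_v.$$

The set $S$ contains $(-\boldsymbol p_v,-1)$ for each node of depth 1, $(\boldsymbol p_v,1)$ for each deeper node, and $(\boldsymbol p_i^*,1)$ for each color. A common rescaling, which changes no prediction, puts all instances in the unit ball.

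A classifier $\boldsymbol w$ is correct on a node $v$ of depth 1 exactly when $\boldsymbol w\cdot\boldsymbol p_v>0$. It is correct on a deeper node, or on an anchor, exactly when the corresponding dot product is nonnegative. A mistake on any node $v$ adds $\boldsymbol p_v$ to $\boldsymbol w$.

**Lemma 4.** *Every linear classifier has at least $c$ errors on $S$.*

*Proof.* The vectors $\boldsymbol p_v$ of color $i$ and the anchor $\boldsymbol p_i^*$ sum to zero. If $\boldsymbol w$ were correct on all these samples, their dot products with $\boldsymbol w$ would be nonnegative, and the one at depth 1 would be positive. This is impossible, so every color contributes an error. □

**Lemma 5.** *Let $v_0,v_1,\dots,v_j$ be a downward path from the root $v_0$, with $0\le j<L$. Apart from $v_1,\dots,v_j$, the samples misclassified by $\boldsymbol w=\boldsymbol p_{v_1}+\dots+\boldsymbol p_{v_j}$ are exactly the children of $v_j$.*

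*Proof.* This is clear for $j=0$. Let $j\ge1$, and consider a node $u$ off the path.

- If $u$ is a child of $v_0$, then $\boldsymbol w\cdot\boldsymbol p_u=2D_0>0$.
- If $u$ is a child of $v_l$ with $1\le l<j$, then $\boldsymbol w\cdot\boldsymbol p_u=-2D_l+2D_l=0$.
- If $u$ is a child of $v_j$, then $\boldsymbol w\cdot\boldsymbol p_u=-2D_j<0$.
- Otherwise, $\boldsymbol w\cdot\boldsymbol p_u=0$.

In the second and fourth cases $u$ has depth at least 2, so only the third case is an error.

For the anchors, it suffices to show $\boldsymbol p_v\cdot\boldsymbol p_i^*\ge0$ for every node $v$ of depth $l<L$. Equivalently, the entries of row $v$ of $G$ in the columns of color $i$ must have a nonpositive sum. At most one of these entries is positive.

- If it is the diagonal entry $D_l$, then the repeating child of $v$ contributes $-2D_l$.
- If it is the entry $2D_{l-1}$ of a sibling that repeats the parent's color, then the parent contributes $-2D_{l-1}$.
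- If it is the entry $2D_{l-1}$ of a sibling with a new color, then that color is absent from $v$. So $v$ has a child of that color, which contributes $-2D_l$.

In each case the sum is nonpositive. □

### 6.2 Counting the mistakes

**Theorem 4.** *For every $c\ge1$, there is a finite sample set in a Euclidean unit ball, of dimension depending on $c$, on which every homogeneous linear classifier has at least $c$ errors, while Perceptron has*
$$\bar M\le(1-1/e)\,c+4.$$

*Proof.* Take the set above. Lemma 4 gives the first claim.

By Lemma 5 and induction, the first $\min\{K,L\}$ mistakes form a downward path $v_1,v_2,\dots$. After $j<L$ mistakes, the misclassified unlisted samples are the children of $v_j$, and none of them has been exposed before. Let $r_j\ge1$ be their number. Summing Lemma 2 over $j$ gives
$$\mathbf E\Big[\sum_{j<\min\{K,L\}}\frac1{r_j+1}\Big]\le1.\tag{2}$$

Let $X$ count the steps of the path that append a new color. If $v_j$ contains $d$ distinct colors, then $r_j\le c-d+1$. So (2) implies $\mathbf E[\sum_{d<X}1/(c-d+2)]\le1$, and Lemma 3 yields $\mathbf E[X]\le\rho(c+3)$.

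Let $Y$ count the steps that repeat a color. At most one child of $v_j$ repeats, and by Lemma 2 all children are equally likely to be the next mistake. Since $1/r_j\le2/(r_j+1)$, inequality (2) yields $\mathbf E[Y]\le2$.

Finally, $K\ge L$ requires the $L$ nodes on one of at most $c^L$ paths to arrive in order. This has probability at most $c^L/L!$. As $K\le n\le Lc^L+c$, we conclude that
$$\bar M\le\rho(c+3)+2+\frac{(Lc^L+c)\,c^L}{L!}.$$
The last term is below $0.1$ for large $L$, and $3\rho<1.9$. □

**Remark (scope).** Theorem 4 limits every algorithm that returns a linear classifier, including weight averaging and exact empirical risk minimization. The sample size and the dimension are at least exponential in $c$.

**Example.** Take $c=1$ and omit the anchor. The samples form a path $v_1,\dots,v_n$ with $n=L$, and are linearly separable because the $\boldsymbol p_v$ are independent. By Lemma 5, $K\ge j$ exactly when $v_1,\dots,v_j$ arrive in this order. Hence $M=n$, while $\bar M=\sum_{j=1}^n1/j!<e-1$. Algorithm A has fewer than $e$ errors in expectation.

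Algorithm I of [13] continues until no remaining sample is misclassified. Under any ordering, it therefore ends at $\boldsymbol w=\sum_j\boldsymbol p_{v_j}$. For every $j<n$ we have $\boldsymbol w\cdot\boldsymbol p_{v_j}\le D_j-2D_j<0$, so this classifier is wrong on $n-1$ samples. □

## 7 THE LIMIT OF DUPLICATION

Duplication, as in Algorithm II of [13], makes it costly for a learner to keep its old errors. Let $\bar M^{(\phi)}$ be the AP mistake bound on $\phi$ copies of $S$. Errors are still counted on $S$.

Theorem 1, applied to the copies, gives at most $\bar M^{(\phi)}/(\rho\phi)$ expected errors. We show that the best possible denominator is $\phi-\Theta(\sqrt\phi)$. Let **Algorithm C** be Algorithm A run on the copies, but with $\tau$ uniform on $[0,1]$.

**Theorem 5.** *For every conservative learner and every $\phi\ge3$, the output $h$ of Algorithm C satisfies*
$$\mathbf E[m(h)]\le\frac{\bar M^{(\phi)}}{\phi-\sqrt{2\phi}-1/2}.$$

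*Proof.* Fix $z\in S$ and consider a full pass. Let $a$ be the total time during which $z$ is misclassified, and put $q=1-a$. Let $r$ be the number of copies of $z$ that are not mistakes. The output misclassifies $z$ with probability $\mathbf E[a]$. It suffices to prove
$$\mathbf E[\phi-r]\ge(\phi-\sqrt{2\phi}-1/2)\,\mathbf E[a]\tag{3}$$
and sum over $z$.

Put $\theta=\sqrt{2/\phi}$. Consider a second experiment, in which the copies of $z$ have times uniform on $[0,1+\theta]$. Let $F$ be the event that all of them arrive by time 1. It has probability $(1+\theta)^{-\phi}$, and conditioning on it recovers the original experiment. By Lemma 1, its probability given the seed and the full trace is $\pi=(q/(q+\theta))^r$. In the second experiment, $\mathbb 1_F/\pi$ (read as 0 outside $F$) thus has mean at most 1. In the original experiment, therefore, $\mathbf E[1/\pi]\le(1+\theta)^\phi$.

Write $\ell(q)=\ln(1+\theta/q)$, $\ell=\ell(1)$, and $W=\ln(1/\pi)-\phi\ell$. We have shown that $\mathbf E[e^W]\le1$. We claim that, almost surely,
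$$r\le\frac{e^W-1+a}{\ell}+\phi q+\frac{\phi\theta a}2.\tag{4}$$

If $q=0$, then $r=0$ almost surely, and (4) holds. Otherwise, put $\beta=\ell/\ell(q)\in(0,1]$. Concavity of the logarithm gives $\beta\ge q$. The inequality $\ln^2(1+u)\le u^2/(1+u)$ gives
$$\frac d{dq}\,\frac1{\ell(q)}=\frac{\theta}{q(q+\theta)\,\ell(q)^2}\ge\frac1\theta.$$
Integrating from $q$ to 1 yields $1-\beta\ge a\ell/\theta\ge a(1-\theta/2)$, that is, $\beta\le q+\theta a/2$.

Since $W=r\ell(q)-\phi\ell$, we have $r=\beta W/\ell+\phi\beta$. Moreover, $\beta(W+1)\le e^W$, so $\beta W\le e^W-q=e^W-1+a$. These facts prove (4).

Taking expectations in (4), and using $1/\ell\le1/\theta+1/2$, gives
$$\mathbf E[\phi-r]\ge\Big(\phi-\frac{\phi\theta}2-\frac1\theta-\frac12\Big)\mathbf E[a].$$
By the choice of $\theta$, this is (3). □

**Theorem 6.** *For every $\phi\ge1$ and every sufficiently large even $c$, there are a deterministic conservative learner and a set of $2c$ samples such that every hypothesis in the learner's class has $c$ errors, while $\bar M^{(\phi)}\le(\phi-\sqrt\phi/7)\,c$.*

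*Proof.* Take samples $z_1,\dots,z_c,z_1',\dots,z_c'$, and let $\mathbb H$ consist of the hypotheses with exactly $c$ errors. The learner misclassifies $z_1,\dots,z_c$ until it has made $c\phi/2$ mistakes. Let $K_i$ be the number of these on $z_i$. It then changes its hypothesis, for the only time: it keeps the error on $z_i$ if $K_i\ge\phi/2$, and otherwise moves it to $z_i'$.

The change occurs at the $(c\phi/2)$-th smallest of $c\phi$ uniform times. That time has mean $c\phi/(2c\phi+2)$. It is independent of the $K_i$, which depend only on the order of those arrivals. So a moved error causes at most $\phi/2+1/(2c)$ further mistakes in expectation, while a kept error causes $\phi-K_i$. Therefore
$$\bar M^{(\phi)}/c\le\phi-\mathbf E[\max\{K_1-\phi/2,0\}]+1/(2c).$$

As $c\to\infty$, the hypergeometric variable $K_1$ converges to $\mathrm{Bin}(\phi,1/2)$. The expectation above thus converges to $\mathbf E|R|/4$, where $R$ is a sum of $\phi$ independent uniform signs. By Hölder's inequality,
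$$\mathbf E|R|\ge\frac{(\mathbf E R^2)^{3/2}}{(\mathbf E R^4)^{1/2}}\ge\sqrt{\phi/3}.$$
The theorem follows because $4\sqrt3<7$. □

## 8 TWO NECESSARY CONDITIONS

First, it is not enough for the *hypothesis* to change only on mistakes, if the learner remembers the other samples.

**Proposition 1.** *For every $n$, there are $n$ samples and a deterministic, non-conservative learner that changes its hypothesis only on mistakes and has $\bar M\le2$, although every hypothesis in its class has $\lfloor\sqrt n\rfloor$ errors.*

*Proof.* Let $\mathbb H$ consist of the hypotheses with exactly $c=\lfloor\sqrt n\rfloor$ errors. The learner keeps its initial hypothesis until it makes a mistake at position $c$ or later. It then moves its errors to the first $c$ samples of the stream, and makes no more mistakes. Thus $\bar M\le(c-1)c/n+1\le2$. □

Second, the algorithms of [13] can be run deterministically, whereas ours need randomness. Consider a *black-box conversion* that may start and copy instances of the learner, feed them samples of $S$, and inspect their hypotheses. It must return a hypothesis that it has seen.

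**Proposition 2.** *Suppose a deterministic black-box conversion feeds at most $Q$ samples in total on sets of size $n$, where $Q<n(n-1)\cdots(n-k+1)$. Then, for some deterministic conservative learner with $\bar M\le k+1$, its output has $n$ errors.*

*Proof.* Take $n$ distinct instances, and run the conversion on a learner that is always wrong on all of $S$. Let $\Gamma$ be the set of input sequences reached by its copies. This set is closed under prefixes and has at most $Q+1$ members.

Define a new learner that is wrong everywhere when its sequence of mistakes lies in $\Gamma$, and correct everywhere otherwise. The conversion behaves identically on the two learners, so its output has $n$ errors. For the new learner, $K>j$ requires the first $j$ samples of the permutation to form a member of $\Gamma$. Hence
$$\bar M=\sum_{j=0}^{n-1}\Pr[K>j]\le k+\frac{Q+1}{n(n-1)\cdots(n-k+1)}\le k+1.\qquad\square$$

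In particular, every deterministic polynomial-time black-box conversion fails completely on some learners with $\bar M=O(1)$.

## 9 CONCLUSIONS

For conservative learners, the worst permutation in Tao and Lu's basic guarantee can be replaced by a random one. When the output must lie in the learner's class, the price is exactly a factor of $e/(e-1)$. One randomized pass achieves this factor, and unlimited computation cannot improve it, even for Perceptron in unrestricted dimension. We leave open the optimal constant for Perceptron in a fixed dimension, and for conversions that may return a majority vote outside the class.

## REFERENCES

[1] M. Bernasconi, A. Celli, R. Colini-Baldeschi, F. Fusco, S. Leonardi, and M. Russo. 2025. Online Learning in the Random Order Model. arXiv:2510.02820.

[2] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. 2020. Proper Learning, Helly Number, and an Optimal SVM Bound. In *COLT*.

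[3] N. Cesa-Bianchi, A. Conconi, and C. Gentile. 2004. On the Generalization Ability of On-Line Learning Algorithms. *IEEE Trans. Information Theory* 50, 9, 2050–2057.

[4] N. R. Devanur, K. Jain, and R. D. Kleinberg. 2013. Randomized Primal-Dual Analysis of RANKING for Online Bipartite Matching. In *SODA*.

[5] B. Gärtner and E. Welzl. 2001. A Simple Sampling Lemma: Analysis and Applications in Geometric Optimization. *Discrete & Computational Geometry* 25, 569–590.

[6] S. Hanneke and A. Kontorovich. 2021. Stable Sample Compression Schemes: New Applications and an Optimal SVM Margin Bound. In *ALT*.

[7] D. P. Helmbold and M. K. Warmuth. 1995. On Weak Learning. *JCSS* 50, 3, 551–573.

[8] N. Littlestone. 1989. From On-Line to Batch Learning. In *COLT*. 269–284.

[9] F. Rosenblatt. 1958. The Perceptron: A Probabilistic Model for Information Storage and Organization in the Brain. *Psychological Review* 65, 6, 386–408.

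[10] S. Sakaue and Y. Yoshida. 2026. From Average Sensitivity to Small-Loss Regret Bounds under Random-Order Model. arXiv:2602.09457.

[11] O. Shamir. 2016. Without-Replacement Sampling for Stochastic Gradient Methods: Convergence Results and Application to Distributed Optimization. arXiv:1603.00570.

[12] U. Sherman, T. Koren, and Y. Mansour. 2021. Optimal Rates for Random Order Online Optimization. arXiv:2106.15207.

[13] Y. Tao and S. Lu. 2020. From Online to Non-i.i.d. Batch Learning. In *KDD*.
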